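# A smoothed inertia law for generalized indefinite eigenvalue problems under Gaussian perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The change in the inertia of a Hermitian pencil $A-tB$ between $t=a$ and $t=b$ is a lower bound for the number of its eigenvalues in $(a,b)$. For an indefinite $n\times n$ pencil this bound can miss all $n$ eigenvalues. We ask how many it misses after $A$ is perturbed by a Gaussian matrix whose off-diagonal entries have variance $\varepsilon^2$ (GOE for real symmetric pencils, GUE for complex Hermitian ones). We prove that the expected number is at most $C(L+L^2)$, where $L=(b-a)\|B\|/\varepsilon$ and $C$ is an absolute constant. The bound does not depend on $n$, on $A$, or on the inertia of $B$, and its order is attained for large $L$. Consequently, after a Gaussian perturbation of both coefficients of fixed relative size, the proportion of real eigenvalues of a large pencil is determined, to any fixed accuracy in the mean, by a number of inertia computations independent of $n$. We also treat nonlinear eigenvalue problems.

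## 1. Introduction

Let $n_+(M)$ denote the number of positive eigenvalues of a Hermitian matrix $M$. By Sylvester's law of inertia, it can be read off an $LDL^*$ factorization. Let $H(t)=A-tB$ be an $n\times n$ Hermitian pencil with $H(a)$ and $H(b)$ invertible, and let $n_{(a,b)}$ be the number of its eigenvalues in $(a,b)$, counted with algebraic multiplicity. Then

$$n_{(a,b)}=|n_+(H(b))-n_+(H(a))|+2h \tag{1.1}$$

for an integer $h\ge0$, which we call the number of *hidden pairs*.

If $B$ is definite, then $h=0$. Nakatsukasa and Noferini [10, Thm. 4.3] proved that $h\le k$ if $B$ has $n-k\ge k$ positive eigenvalues, and they sampled $h$ numerically for random nearly definite pencils. When $B$ is far from definite, inertia may give no information. For instance, the pencil

$$(t-t_1)I_{n/2}\oplus(t_2-t)I_{n/2} \tag{1.2}$$

has $h=n/2$ on every interval containing $t_1$ and $t_2$, however short. If $t_1\ne t_2$, this persists under all sufficiently small perturbations.

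In this work we ask how many pairs can stay hidden when noise of a given size is added to an arbitrary pencil, in the spirit of smoothed analysis [14].

Several earlier results bear on this question. For $A$ purely random, Pagacz and Wojtylak [11] located the nonreal eigenvalues of nearly definite problems, and Feinberg and Riser [6] computed limiting eigenvalue densities by diagrammatic methods. The Wegner estimate of Aizenman, Peled, Schenker, Shamis and Sodin [1] allows an arbitrary deterministic part. With $L$ as in the abstract, it yields $\mathbb E\,n_{(a,b)}\le C\sqrt n\,L$, and hence the same bound for $\mathbb Eh$.

Closest to our method are the eigenstate thermalization theorems of Cipolloni, Erdős, Henheik and Kolupaiev [4], and of the first three of these authors [3]. They show that quadratic forms in the eigenvectors of a deformed Wigner matrix concentrate. The theorem in [3] allows non-Gaussian noise and any deformation of polynomially bounded norm, at the cost of an arbitrarily small power of $n$. A dimension-free bound on $h$ requires an estimate at a fixed energy with no such loss. We prove one for Gaussian noise by a different argument.

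Our main result is $\mathbb Eh\le C(L+L^2)$. When $L=1$, the interval may contain on the order of $\sqrt n$ eigenvalues, and yet two inertia computations count them with bounded mean error. Throughout, the eigenvalues being counted are those of the perturbed problem.

Section 2 expresses $h$ through the slopes of the eigenvalue curves of $H(t)$, and Section 3 shows that these slopes concentrate. Section 4 contains the main theorem and its sharpness. Section 5 gives applications, and Section 6 treats nonlinear problems.

## 2. The inertia bound revisited

Let $\mathbb F=\mathbb R$ and $\beta=1$, or $\mathbb F=\mathbb C$ and $\beta=2$. Let $\mathcal H_n$ be the space of Hermitian matrices over $\mathbb F$, and let $G\in\mathcal H_n$ have density proportional to $e^{-\beta\operatorname{tr}G^2/4}$. Its off-diagonal entries are standard Gaussians in $\mathbb F$, with $\mathbb E|G_{ij}|^2=1$, and $\|G\|$ is of order $\sqrt n$.

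We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm, and we put $x_\pm=\max(\pm x,0)$. The letters $C,c$ denote positive absolute constants, and $C_p$ depends only on $p$. The symbol $\delta(X-1)$ denotes surface measure on $\{X=1\}$ divided by $\|\nabla X\|$. By the coarea formula, it can be integrated first in any group of variables in which the gradient of $X$ does not vanish.

For $F\in\mathcal H_n$, define a measure $\Omega_F$ on $\mathbb R\times\mathbb F^n$ and a measure $\mu_F$ on the unit sphere by

$$d\Omega_F=e^{-\frac\beta2\left(u^2+\|(F-u)z\|^2\right)}du\,dz,$$

$$\int\varphi\,d\mu_F=\gamma_n\int\varphi(z)\,\mathbb E|z^*\operatorname{adj}(F+G)z|^\beta\,\delta(\|z\|^2-1)\,d\Omega_F .$$

Here $\operatorname{adj}$ is the adjugate and $\gamma_n=\frac{\beta}{2\pi^\beta}\left(\frac\beta{2\pi}\right)^{\beta(n-1)/2}$.

The first lemma is a Kac–Rice formula, in the tradition of [5]. An eigenvalue of a matrix function is a point at which it is singular.

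**Lemma 2.1.** *Let $F:J\to\mathcal H_n$ be $C^1$ on an interval $J$, and let $H(t)=F(t)+G$. Almost surely, at every eigenvalue $t\in J$ the kernel of $H(t)$ is spanned by one unit vector $z$, and the slope $z^*F'(t)z$ is nonzero. The numbers $n^\uparrow,n^\downarrow$ of eigenvalues of positive and negative slope satisfy*

$$\mathbb En^\uparrow=\int_J\rho_+\,dt,\qquad \mathbb En^\downarrow=\int_J\rho_-\,dt,\qquad \rho_\pm(t)=\int(z^*F'(t)z)_\pm\,d\mu_{F(t)}.$$

*Proof.* Consider the triples $(t,[z],M)$ with $[z]$ in projective space, $M\in\mathcal H_n$ and $Mz=0$. They form a manifold of dimension $\dim\mathcal H_n$, which we map to $\mathcal H_n$ by $G=M-F(t)$.

Work in an orthonormal basis beginning with $z$. To first order, the $(1,1)$ entry of $G$ varies only with $t$, and a variation $\dot z\perp z$ changes the rest of the first column by $-M\dot z$. So the Jacobian is $|z^*F'z|\,|\det M_\perp|^\beta$, where $M_\perp$ is the compression of $M$ to $z^\perp$. The critical values form a null set, which proves the first assertion.

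The vector $Gz$ is independent of $G_\perp$, and its density at $-Fz$ is

$$\Big(\frac\beta{4\pi}\Big)^{1/2}\Big(\frac\beta{2\pi}\Big)^{\beta(n-1)/2}e^{-\frac\beta2\left(\|Fz\|^2-\frac12(z^*Fz)^2\right)}=\pi^{\beta-1}\gamma_n\int e^{-\frac\beta2\left(u^2+\|(F-u)z\|^2\right)}du .$$

Moreover $\det(F+G)_\perp=z^*\operatorname{adj}(F+G)z$, and $\delta(\|z\|^2-1)\,dz$ projects to $\pi^{\beta-1}$ times the volume of projective space. The area formula completes the proof. ∎

The slope is the derivative of the eigenvalue curve of $H(t)$ that passes through zero. Its sign is the sign characteristic, or Krein signature; see [9]. On $J=[a,b]$ there are almost surely finitely many eigenvalues, all simple and interior, and $n_+(H(b))-n_+(H(a))=n^\uparrow-n^\downarrow$. Hence (1.1) holds with

$$h=\min(n^\uparrow,n^\downarrow). \tag{2.1}$$

The expectation in the definition of $\mu_F$ is hard to evaluate. We control it by applying Lemma 2.1 to a pencil that has exactly one finite eigenvalue.

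**Lemma 2.2.** *For every $F\in\mathcal H_n$,*

$$\gamma_n\int_{\|z\|<1}\mathbb E|z^*\operatorname{adj}(F+G)z|^\beta\,(1-\|z\|^2)^{-1/2}\,d\Omega_F\le C.$$

*Proof.* Let $\tilde H(t)=(F\oplus t)+\tilde G\in\mathcal H_{n+1}$, where the Gaussian matrix $\tilde G$ has leading block $G$. Its determinant is almost surely a nonconstant affine function of $t$, and the slope at a kernel vector $\tilde z=(z,z_0)$ is $|z_0|^2$. Lemma 2.1 on $J=\mathbb R$ gives

$$1=\gamma_{n+1}\,\mathbb E\int|z_0|^2\,|\tilde z^*\operatorname{adj}\tilde H(t)\tilde z|^\beta\,e^{-\frac\beta2(t-u)^2|z_0|^2}\,\delta(\|\tilde z\|^2-1)\,dt\,dz_0\,d\Omega_F .$$

We have $\tilde z^*\operatorname{adj}\tilde H(t)\tilde z=(t-u)P+Q$, where $P=z^*\operatorname{adj}(F+G)z$ and $Q$ does not depend on $t$. By symmetry and convexity, dropping $Q$ does not increase the integral over $t$, which is therefore at least $c|P|^\beta|z_0|^{-1-\beta}$. Finally, for $\|z\|<1$,

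$$\int|z_0|^{1-\beta}\,\delta(|z_0|^2+\|z\|^2-1)\,dz_0=c\,(1-\|z\|^2)^{-1/2}.\qquad∎$$

## 3. Concentration of the slopes

We predict the slopes with a regularized version of the equation $\omega=\operatorname{tr}(F-\omega)^{-1}$ of Pastur and Biane [12, 2]. It involves a positive integer $m$, which will be fixed as an absolute constant in the proof of Theorem 3.2.

**Lemma 3.1.** *For every $F\in\mathcal H_n$ there is a unique $\omega=u_0+i\eta$ with $\eta>0$ such that*

$$\omega=\operatorname{tr}R+\frac{im}\eta,\qquad R=(F-\omega)^{-1}. \tag{3.1}$$

*It satisfies $\|R\|_{\rm F}^2=1-m/\eta^2$ and $m\le\eta^2\le n+m$. For two matrices $F_1,F_2$,*

$$(\eta_1+\eta_2)\,\|R_2-R_1\|_{\rm F}^2\le2\,|\operatorname{tr}R_2(F_2-F_1)R_1^*|. \tag{3.2}$$

*In particular, $R$ depends continuously on $F$.*

*Proof.* The imaginary part of (3.1) says that $\|R\|_{\rm F}^2+m/\eta^2=1$. For each $u_0$ this has a unique solution $\eta^2\in[m,n+m]$, which is continuous in $u_0$. Since then $|\operatorname{tr}R|\le\sqrt n$, the intermediate value theorem gives a solution of the real part.

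For any two solutions, the trace of the resolvent identity for $R_2-R_1^*$ gives

$$(\omega_2-\bar\omega_1)(1-\operatorname{tr}R_2R_1^*)=im(\eta_1^{-1}+\eta_2^{-1})-\operatorname{tr}R_2(F_2-F_1)R_1^* .$$

Here $|\omega_2-\bar\omega_1|\ge\eta_1+\eta_2$, and

$$\operatorname{Re}(1-\operatorname{tr}R_2R_1^*)=\tfrac12\|R_2-R_1\|_{\rm F}^2+\tfrac m2(\eta_1^{-2}+\eta_2^{-2})\ge\tfrac12\|R_2-R_1\|_{\rm F}^2+\frac m{\eta_1\eta_2}.$$

Taking absolute values proves (3.2). Uniqueness is the case $F_1=F_2$. ∎

**Theorem 3.2.** *There is an absolute choice of $m$ with the following property. For all $n$, all $F,B\in\mathcal H_n$ and all $p\ge0$,*

$$\int|z^*Bz-\theta|^p\,d\mu_F\le C_p\,\|B\|^p\,\eta^{1-p},\qquad\theta=\operatorname{tr}RBR^*,$$

*where $R$ and $\eta$ are given by (3.1).*

For $p=0$ this bounds the mass of $\mu_F$, which is the mean density of eigenvalues of $F+G$ at zero, by $C\eta$. This refines the bound $C\sqrt n$ of [1]. For $p=1$ the right-hand side depends on neither $n$ nor $F$.

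*Proof.* Fix a nonzero $M\in\mathcal H_n$, put $P(z)=z^*Mz$, and let

$$\mathcal I_1=\int|P|^\beta\,|z^*Bz-\theta|^p\,\delta(\|z\|^2-1)\,d\Omega_F,\qquad \mathcal I_2=\int_{\|z\|<1}|P|^\beta(1-\|z\|^2)^{-1/2}\,d\Omega_F .$$

We will show that

$$\mathcal I_1\le C_p\|B\|^p\eta^{1-p}\,\mathcal I_2. \tag{3.3}$$

The theorem follows by taking $M=\operatorname{adj}(F+G)$, averaging over $G$, and using Lemma 2.2. We may assume that $F=\operatorname{diag}(f_1,\dots,f_n)$. The constants in Steps 1–3 do not depend on $m$.

**Step 1: a family of Gaussian vectors.** Unrestricted sums run over $1\le j\le n+m$. Put $\phi_j=f_j-u_0$ for $j\le n$ and $\phi_j=0$ for $j>n$, and let

$$w_j=\frac1{\phi_j^2+\eta^2},\qquad s=\Big(\sum w_j^2\Big)^{1/2},\qquad k=s\eta^2,\qquad\alpha=\sum w_j^2\phi_j .$$

Equation (3.1) says that $\sum w_j=1$ and $\sum w_j\phi_j=u_0$. We also have

$$w_j\le\eta^{-2}\le s\le\eta^{-1},\qquad w_j\phi_j^2\le1,\qquad k\ge\sqrt m .$$

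For real parameters $x,y$, set

$$a_j=w_j(y-2x\phi_j),\qquad\kappa=\eta^2+y-x^2,\qquad v_j=\frac{w_j}{1+a_j}=\frac1{(\phi_j-x)^2+\kappa}.$$

Let $\mathcal D$ be the convex region where all $a_j>-1$, and $\mathcal D_0$ the region where all $a_j\ge-3/4$. On $\mathcal D$ define

$$U(x,y)=2x^2+\sum\big(\log(1+a_j)-a_j\big).$$

Let $g_j$ be independent standard Gaussians in $\mathbb F$, and put

$$z_j=\sqrt{v_j}\,g_j,\qquad z=(z_1,\dots,z_n),\qquad X=\sum_{j\le n}|z_j|^2,\qquad T=\sum_{j>n}|z_j|^2 .$$

For $u=u_0+x$ we have

$$u^2+\|(F-u)z\|^2=u_0^2-\eta^2+2x^2-\sum a_j+\kappa(1-\|z\|^2)+\sum_{j\le n}|z_j|^2/v_j .$$

Hence, for *every* $y$ with $(x,y)\in\mathcal D$,

$$\int\varphi(z)\,e^{-\frac\beta2\left(u^2+\|(F-u)z\|^2\right)}dz=Z\Big(1+\frac y{\eta^2}\Big)^{\beta m/2}e^{-\beta U/2}\;\mathbb E\big[\varphi(z)\,e^{-\beta\kappa(1-X)/2}\big], \tag{3.4}$$

where $Z>0$ does not depend on $x$, $y$ or $\varphi$. This is an identity of densities, so $\varphi$ may include the factor $\delta(\|z\|^2-1)$. Since the left-hand side does not involve $y$, we are free to average over $y$.

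We use the scaled variables

$$\tau=s\eta x,\qquad\xi=x/\ell,\qquad\zeta=sy,\qquad r=2|\tau|+|\zeta|,\qquad\text{where }\ \ell^{-1}=s\eta+|\alpha|/s .$$

Thus $|\xi|=|\tau|+|\alpha x|/s$. From $|a_j|\le\sqrt{w_j}\,(|y|/\eta+2|x|)=\sqrt{w_j}\,r/(s\eta)$ we obtain

$$|a_j|\le r/k,\qquad\Big(\sum a_j^4\Big)^{1/2}\le r^2/k. \tag{3.5}$$

**Step 2: quadratic forms.** Call a random variable $\Gamma\ge1$ *tame* if $\mathbb E\Gamma^q\le C_q$ for all $q\ge1$. We use Gaussian hypercontractivity [8, Ch. 5]: a polynomial $Q$ of degree at most two in Gaussian variables satisfies $\|Q\|_{L^q}\le(q-1)\|Q\|_{L^2}$ for $q\ge2$.

For $N\in\mathcal H_{n+m}$ let

$$Q_N(x,y)=\sum_{i,j}N_{ij}\bar z_iz_j,\qquad\|N\|_w^2=\sum_{i,j}|N_{ij}|^2w_iw_j .$$

Matrices of size $n$ are padded with zeros. Note that $\operatorname{Var}Q_N(0,0)=\frac2\beta\|N\|_w^2$. We claim that there is a tame $\Gamma_N$ such that, throughout $\mathcal D_0$,

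$$\Big|Q_N(x,y)-Q_N(0,0)-2x\sum N_{jj}w_j^2\phi_j+y\sum N_{jj}w_j^2\Big|\le\Gamma_N\|N\|_w\frac{(1+r)^2}k . \tag{3.6}$$

Since $v_j=w_j(1-a_j)+w_ja_j^2/(1+a_j)$, the mean of the expression inside the absolute value has modulus at most $4\|N\|_wr^2/k$, by Cauchy–Schwarz and (3.5).

Extend its centered part $\Xi$ to the whole $(\tau,\zeta)$-plane by replacing $a_j$ with $\max(a_j,-3/4)$. By (3.5), each factor $\sqrt{v_j/w_j}$ is then bounded by $2$ and $C/k$-Lipschitz. So $\Xi$ vanishes at the origin and, as a map into $L^q$, it is $C_q\|N\|_w/k$-Lipschitz.

We now use Kolmogorov's criterion [13, Thm. I.2.1]: for $q>2$, a continuous random field on the unit square that is $1$-Lipschitz into $L^q$ has oscillation of $L^q$-norm at most $C_q$. By scaling, $\sup_{r\le2^i}|\Xi|$ has $L^q$-norm at most $C_q2^i\|N\|_w/k$. Summing over $i\ge0$ with weights $4^{-i}$ proves (3.6).

We apply this to $P$. From now on let $I=I_{n+m}$ and

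$$N=M-\lambda I,\qquad\lambda=s^{-2}\sum M_{jj}w_j^2,$$

so that $\sum N_{jj}w_j^2=0$. Put

$$\Lambda_0=\lambda+Q_N(0,0),\qquad\Lambda_1=2\ell\sum N_{jj}w_j^2\phi_j,\qquad\nu=\|\Lambda_0\|_{L^2}+|\Lambda_1| .$$

The last diagonal entry of $N$ and the variance formula show that $|\lambda|\eta^{-2}\le\|N\|_w\le\nu$. Since $P(z)=Q_N+\lambda(X+T)$ and $X+T=Q_I$, (3.6) gives, on $\mathcal D_0$,

$$|P(z)-\Lambda_0-\Lambda_1\xi-\lambda(X+T-1)|\le\Gamma_N\,\nu\,(1+r)^2/k, \tag{3.7}$$

$$|X+T-Q_I(0,0)-2\alpha x+s\zeta|\le\Gamma_I\,s\,(1+r)^2/k. \tag{3.8}$$

Here $Q_I(0,0)$ has mean $1$ and variance at most $2s^2$.

**Step 3: the exponent.** We have $\partial_yU=\sum v_j-1$. The estimate for the mean in Step 2 therefore gives

$$|\partial_\zeta U|\le2|\xi|+r+4r^2\quad\text{on }\mathcal D_0. \tag{3.9}$$

Next, $x\partial_xU+y\partial_yU=4x^2-\sum a_j^2/(1+a_j)$. Using $w_j\phi_j^2=1-\eta^2w_j$, we find

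$$\frac{a_j^2}{1+a_j}=w_jv_j(y-2x\phi_j)^2=4x^2v_j-(y^2+4\eta^2x^2)w_jv_j+2y(w_j-v_j).$$

Summing over $j$ yields

$$x\partial_xU+2y\partial_yU=(y^2+4\eta^2x^2)\sum w_jv_j+(3y-4x^2)\,\partial_yU. \tag{3.10}$$

The last term vanishes on the parabola $y=4x^2/3$, that is, $\zeta=4\tau^2/(3k)$. On and above this parabola $1/v_j\ge\phi_j^2/4+\eta^2$, so these points lie in $\mathcal D_0$. On $\mathcal D_0$ we have $s^2/(1+r)\le\sum w_jv_j\le4s^2$. Along the parabola, (3.10) thus gives

$$\frac{2\tau^2}{1+2|\tau|}\le\frac{r^2}{2(1+r)}\le\tau\frac{dU}{d\tau}\le4r^2 .$$

As $U(0,0)=0$, we conclude that on the parabola

$$U\ge|\tau|/2-1\ \text{ for all }\tau,\qquad U\le C\ \text{ for }|\tau|\le1. \tag{3.11}$$

**Step 4: a lower bound for $\mathcal I_2$.** By the Paley–Zygmund inequality and hypercontractivity, $|\Lambda_0|\ge\frac12\|\Lambda_0\|_{L^2}$ with probability at least $1/144$. Let $\mathcal E$ be the event that this holds and, in addition,

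$$|Q_I(0,0)-1|\le Ds,\qquad\sum w_j^2|g_j|^2\le Ds^2,\qquad\sum_{j>n}|g_j|^2\le Dm,\qquad\Gamma_I,\Gamma_N\le D .$$

By Markov's inequality, $\mathbb P(\mathcal E)\ge1/200$ for an absolute constant $D\ge1$ that does not depend on $m$. We now fix $m$ so that $\sqrt m\ge4D(D+7)^2$.

Consider the box $\mathcal B=\{|\xi|\le1,\ |\zeta|\le D+4\}$. On it $r\le D+6$, so $|a_j|\le1/4$, and in particular $|y|\le\eta^2/4$. By (3.9) and (3.11), $U\le C$ on $\mathcal B$.

Put $\kappa'=\eta^2+y\ge\kappa$. The variable $T=\sum_{j>n}|g_j|^2/\kappa'$ is independent of $z$, and its density is a constant multiple of $\kappa'(\kappa't)^{\beta m/2-1}e^{-\beta\kappa't/2}$. Where $\kappa't\le Dm$, this density is at most $C\eta\,t^{-1/2}e^{-\beta\kappa t/2}$. We use this with $t=1-X$ in (3.4), average over $\zeta$, and integrate over $x$. The result is

$$\mathcal I_2\ge\frac{cZ\ell}\eta\;\mathbb E\Big[\mathbf 1_{\mathcal E}\iint_{\mathcal B}|P(z)|^\beta\,\delta(X+T-1)\,d\zeta\,d\xi\Big].$$

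On $\mathcal E$, (3.8) gives $|X+T-1+s\zeta|\le(D+3)s$ throughout $\mathcal B$. So for each $|\xi|\le1$ the equation $X+T=1$ has a root $\zeta$ in the box. At this root

$$|\partial_\zeta(X+T)|=s^{-1}\sum v_j^2|g_j|^2\le16Ds .$$

If also $|\xi|\ge1/2$ and $\Lambda_0\Lambda_1\xi\ge0$, then $|\Lambda_0+\Lambda_1\xi|\ge\nu/2$, and (3.7) gives $|P(z)|\ge\nu/4$ at the root. Therefore

$$\mathcal I_2\ge c\,\frac{Z\ell\,\nu^\beta}{s\,\eta}. \tag{3.12}$$

**Step 5: an upper bound for $\mathcal I_1$.** In this step $\Gamma$ denotes a tame variable that may change from line to line, with moment bounds that may depend on $p$. We average (3.4) over the vertical sections of the strip

$$\mathcal S=\big\{0\le\zeta-4\tau^2/(3k)\le(1+|\xi|)^{-4}\big\}\subset\mathcal D_0 .$$

On $\mathcal S$ we have $1+y/\eta^2\le1+r\le C(1+|\tau|)^2\le C(1+|\xi|)^2$. By (3.9) and (3.11), $U\ge|\tau|/2-C$ there. Also $T\le\Gamma\eta^{-2}\le\Gamma s$, because $y\ge0$.

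At every point of $\mathcal S$ where $X=1$, we have

$$|P(z)|\le\Gamma\nu(1+|\xi|)^4,\qquad|z^*Bz-\theta|\le\Gamma\frac{\|B\|}\eta(1+|\xi|)^4,\qquad1+|\xi|\le\Gamma(1+|\tau|)^4. \tag{3.13}$$

The first bound follows from (3.7) and $|\lambda|\eta^{-2}\le\nu$. The second follows from (3.6) applied to $B$, since

$$\mathbb EQ_B(0,0)=\theta,\qquad\|B\|_w\le s\|B\|,\qquad\sum w_j^2|\phi_j|\le s\le\eta^{-1},\qquad s|x|=|\tau|/\eta .$$

For the third, (3.8) with $X=1$ gives $|\alpha x|/s\le\Gamma(1+r)^2$.

The third bound implies that $e^{-\beta U/2}\le C_q\Gamma^q(1+|\xi|)^{-q}$ at these points, for every $q$. Taking $q$ large absorbs all the polynomial factors, including the reciprocal width of the strip. Hence

$$\mathcal I_1\le Z\ell\,\nu^\beta\frac{\|B\|^p}{\eta^p}\;\mathbb E\Big[\Gamma\iint_{\mathcal S}\frac{\delta(X-1)}{(1+|\xi|+|\zeta|)^3}\,d\xi\,d\zeta\Big]. \tag{3.14}$$

It remains to bound the gradient of $X$ from below. For fixed $g$, the function $X=\sum_{j\le n}w_j|g_j|^2/(1+a_j)$ is convex in $(\xi,\zeta)$ on $\mathcal D$. So it suffices to find one point at which $X$ is appreciably less than $1$.

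Take $\xi=0$ and $\zeta\ge1$, so that $a_j=\zeta w_j/s\le\zeta$. Then

$$\mathbb E(X+T)=1-s\chi,\qquad\chi=\frac\zeta{s^2}\sum\frac{w_j^2}{1+a_j}\ge\frac12,\qquad\operatorname{Var}(X+T)\le\frac{2s^2\chi}\zeta .$$

Hypercontractivity gives $\mathbb P(X>1-s/4)\le C_q\zeta^{-q/2}$ for all $q\ge2$. Thus the least $Y\ge1$ such that $X\le1-s/4$ at $(\xi,\zeta)=(0,Y)$ is tame. By convexity, on the curve $\{X=1\}$,

$$\|\nabla_{\xi,\zeta}X\|\ge\frac s{4Y(1+|\xi|+|\zeta|)} .$$

This curve lies in the boundary of a convex set, so its length inside a disc is at most the circumference of the disc. Summing over dyadic discs, the double integral in (3.14) is at most $CY/s$. We obtain

$$\mathcal I_1\le C_p\,\frac{Z\ell\,\nu^\beta}s\,\frac{\|B\|^p}{\eta^p}.$$

Together with (3.12), this proves (3.3). ∎

## 4. Inertia bounds for perturbed pencils

Divide $[a,b]$ into $K$ equal cells with endpoints $t_0<\dots<t_K$, and let

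$$S_K=\sum_{i=1}^K|n_+(H(t_i))-n_+(H(t_{i-1}))| .$$

This is the number of eigenvalues certified by $K+1$ inertia computations.

**Theorem 4.1.** *Let $A,B\in\mathcal H_n$, $\varepsilon>0$ and $a<b$. Put $H(t)=A+\varepsilon G-tB$ and $L=(b-a)\|B\|/\varepsilon$. Then the number of hidden pairs of $H$ in $(a,b)$ satisfies*

$$\mathbb Eh\le C(L+L^2). \tag{4.1}$$

*More generally, for every $K\ge1$, we have $S_K\le n_{(a,b)}$ almost surely and*

$$\mathbb E\big(n_{(a,b)}-S_K\big)\le C\Big(L+\frac{L^2}K\Big). \tag{4.2}$$

*Proof.* By scaling, take $\varepsilon=1$. Let $R(t)$ and $\eta(t)$ be associated with $F(t)=A-tB$ by Lemma 3.1, and consider the continuous function

$$\theta(t)=\operatorname{tr}R(t)F'(t)R(t)^* .$$

Since $(z^*F'z)_\pm\le|z^*F'z-\theta|+\theta_\pm$, Theorem 3.2 with $p=1$ and $p=0$ gives

$$\rho_\pm(t)\le C\big(\|F'(t)\|+\eta(t)\,\theta(t)_\pm\big). \tag{4.3}$$

If $\theta$ has no zero in $[a,b]$, then one of $\theta_+,\theta_-$ vanishes identically. In that case (2.1) and Lemma 2.1 give $\mathbb Eh\le CL$.

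Otherwise, let $\theta(t_*)=0$. For $t\in[a,b]$ put $\Delta=\|R(t)-R(t_*)\|_{\rm F}$. Because $\operatorname{tr}R(t_*)BR(t_*)^*=0$ and $\|R\|_{\rm F}\le1$, inequality (3.2) gives

$$\eta(t)\Delta^2\le2|t-t_*|\,\big|\operatorname{tr}\big(R(t)-R(t_*)\big)BR(t_*)^*\big|\le2L\Delta .$$

Also $|\theta(t)|=|\theta(t)-\theta(t_*)|\le2\|B\|\Delta$. Hence $\eta(t)|\theta(t)|\le4L\|B\|$ on the whole interval, and integrating (4.3) proves (4.1).

Finally, $n_{(a,b)}-S_K$ is almost surely twice the total number of hidden pairs in the $K$ cells. Applying (4.1) to each cell, with $L/K$ in place of $L$, proves (4.2). ∎

**Theorem 4.2.** *Let $K\ge1$ and $L\ge CK\sqrt{\log2K}$, with $C$ a sufficiently large absolute constant. There are an integer $n$ and real diagonal matrices $A,B\in\mathcal H_n$ with $\|B\|=1$ such that, for $\varepsilon=1$ and $(a,b)=(0,L)$,*

$$\mathbb E\big(n_{(a,b)}-S_K\big)\ge\frac{c\,L^2}{K\log2K}.$$

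*In particular, (4.1) is sharp up to a constant factor for all large $L$.*

*Proof.* We place a copy of (1.2) in each cell. Let $l=L/K$ and, for a positive integer $q$, let

$$F(t)=A-tB=\bigoplus_{i=1}^{2K}(-1)^i\Big(t-\frac{(2i-1)l}4\Big)I_q .$$

The number $n_+(F(t))$ is the same at the two ends of any cell, and it differs from this value by $q$ at the midpoint.

At each of these three points, the matrix $W=|F(t)|^{-1/2}$ satisfies $\|W\|^2\le4/l$ and $\|W\|_{\rm F}^2\le Cq\log(2K)/l$. The Chevet–Gordon inequality [7, Prop. 10.1] states that $\mathbb E\|WVW\|\le2\|W\|\|W\|_{\rm F}$ when $V$ has independent real standard Gaussian entries. Expressing $G$ through such matrices and their transposes gives

$$\mathbb E\|WGW\|\le C\sqrt{q\log2K}\,/\,l .$$

This is at most $1/6$ for $q=\lfloor cl^2/\log2K\rfloor$ with $c$ small, and $q\ge1$ by hypothesis.

The matrix $F(t)+G$ is congruent to $\operatorname{sign}F(t)+WGW$, so it has the inertia of $F(t)$ whenever $\|WGW\|<1$. With probability at least $1/2$ this happens at all three points of a given cell. The cell then contains at least $q$ hidden pairs. Hence $\mathbb E(n_{(a,b)}-S_K)\ge Kq$. ∎

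**Remark 4.3.** We do not claim that (4.1) has the right order as $L\to0$. The constants produced by the proof are large, and we have not tried to optimize them.

## 5. Applications and extensions

In this section $\varepsilon=\sigma/\sqrt n$, so that the perturbation has norm of order $\sigma$.

### 5.1. Counting all real eigenvalues

**Corollary 5.1.** *Let $A,B\in\mathcal H_n$ have norm at most $1$, and let $0<\sigma\le1$. Put $\tilde A=A+\varepsilon G_1$ and $\tilde B=B+\varepsilon G_2$, where $G_1,G_2$ are independent copies of $G$. Let $S$ be the sum of the counts $S_K$ on $[-1,1]$ for the pencils $\tilde A-t\tilde B$ and $\tilde B-t\tilde A$. Then the number $n_R$ of real eigenvalues of $\tilde A-t\tilde B$ satisfies $S\le n_R$ almost surely, and*

$$\mathbb E\,\frac{n_R-S}n\le C\Big(\frac1{\sigma\sqrt n}+\frac1{\sigma^2K}\Big).$$

*Proof.* Almost surely, none of $0,\pm1,\infty$ is an eigenvalue, and the eigenvalues of the two pencils are reciprocal. Apply (4.2) to the first pencil conditionally on $\tilde B$, and to the second conditionally on $\tilde A$. Then use $\mathbb E\|\tilde A\|^2+\mathbb E\|\tilde B\|^2\le C$. ∎

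For fixed $\sigma$ and large $n$, a number of factorizations independent of $n$ therefore determines $n_R/n$ to any fixed accuracy in the mean. With $K\ge\sqrt n/\sigma$, the mean error in $n_R$ is at most $C\sqrt n/\sigma$.

### 5.2. The limiting proportion of real eigenvalues

**Corollary 5.2.** *Fix $\sigma>0$ and $a<b$. Let $A_n,B_n\in\mathcal H_n$ with $\sup_n\|B_n\|<\infty$. Suppose that for each $t\in[a,b]$ the empirical spectral distribution of $A_n-tB_n$ converges weakly to a probability measure $\nu_t$. Let $\Phi(t)$ be the mass of $(0,\infty)$ under the free convolution of $\nu_t$ with the semicircle law of variance $\sigma^2$. Then $\Phi$ has finite total variation $\operatorname{TV}(\Phi)$ on $[a,b]$, and the pencils $A_n+\varepsilon G-tB_n$ satisfy*

$$n_{(a,b)}/n\longrightarrow\operatorname{TV}(\Phi)\quad\text{in }L^1 .$$

*Proof.* By Pastur's theorem [12], the empirical spectral distribution of $H(t)$ converges in probability to this free convolution, which has a density [2]. So $n_+(H(t))/n\to\Phi(t)$ in $L^1$ for each $t$.

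Let $V_\Pi$ be the variation of $\Phi$ along a partition $\Pi$ of mesh $|\Pi|$. Applying (4.1) to each cell gives

$$\limsup_{n\to\infty}\mathbb E\,|n_{(a,b)}/n-V_\Pi|\le C\sigma^{-2}(b-a)\sup_n\|B_n\|^2\,|\Pi| .$$

Comparing two partitions shows that the numbers $V_\Pi$ are bounded. Now choose partitions with $|\Pi|\to0$ and $V_\Pi\to\operatorname{TV}(\Phi)$. ∎

## 6. Nonlinear eigenvalue problems

Linearity played no role in Section 3 or in the derivation of (4.3). We can therefore complement the inertia lower bound for nonlinear problems [10, Prop. 5.1] with upper bounds in the mean.

**Theorem 6.1.** *Let $F:[a,b]\to\mathcal H_n$ be $C^1$, let $\varepsilon>0$, and put $H(t)=F(t)+\varepsilon G$ and $\bar n(t)=\mathbb E\,n_+(H(t))$. Then*

$$\operatorname{TV}(\bar n)\le\mathbb E\,n_{(a,b)}\le\operatorname{TV}(\bar n)+\frac C\varepsilon\int_a^b\|F'(t)\|\,dt. \tag{6.1}$$

*If $F$ is $C^2$, put $L=(b-a)\max\|F'\|/\varepsilon$ and $L_2=(b-a)^2\max\|F''\|/\varepsilon$. Then for every $K\ge1$,*

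$$\mathbb E\big(n_{(a,b)}-S_K\big)\le C\Big(L+\frac{L^2+\sqrt n\,L_2}K\Big). \tag{6.2}$$

*Proof.* Take $\varepsilon=1$. By Lemma 2.1, $\bar n$ is absolutely continuous with $\bar n'=\rho_+-\rho_-$. Hence

$$\mathbb E\,n_{(a,b)}=\int_a^b(\rho_++\rho_-)\,dt=\operatorname{TV}(\bar n)+2\int_a^b\min(\rho_+,\rho_-)\,dt .$$

By (4.3), $\min(\rho_+,\rho_-)\le C\|F'\|$, which proves (6.1).

For (6.2) it suffices to treat $K=1$ and sum over the cells. As in Theorem 4.1, we may assume that $\theta(t_*)=0$ for some $t_*\in[a,b]$, and we put $\Delta=\|R(t)-R(t_*)\|_{\rm F}$. Taylor's formula gives

$$\|F(t)-F(t_*)-(t-t_*)F'(t_*)\|\le L_2/2 .$$

With $\eta=\eta(t)$, inequality (3.2) now yields $\eta\Delta^2\le2L\Delta+L_2$, so that $\eta\Delta\le2L+\sqrt{\eta L_2}$. Moreover $(b-a)|\theta(t)|\le2L\Delta+L_2$. Therefore

$$(b-a)\,\eta\,|\theta(t)|\le5L^2+2\eta L_2 .$$

Since $\eta\le C\sqrt n$, integrating (4.3) completes the proof. ∎

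**Remark 6.2.** The order of the error term in (6.1) is attained. Take $\varepsilon=1$ and $F(t)=\operatorname{diag}(\sin t,-\sin t)$ on $[0,2\pi j]$, with $j$ a positive integer. By symmetry $\bar n\equiv1$, while by periodicity $\mathbb E\,n_{(a,b)}$ is a positive constant times $j$.
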